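# Two-Line Clusters Give the Exact Region of Oscillatory Modes in Linearized Heterogeneous Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition of an inverter-based microgrid into two-bus clusters requires a common $R/X$ ratio, droop ratio and power filter. This paper removes all three assumptions, for the same linearized, unloaded electromagnetic model. We consider all microgrids with given intervals for the $R/X$ ratios and filter constants, and given upper bounds on the spectra of two weighted Laplacian matrices. Every non-real eigenvalue of such a microgrid is a root of an explicit seventh-order polynomial, that of a *two-line cluster*. Conversely, every such root is a limit of eigenvalues of radial feeders in the class. Neither statement restricts the speed of the filters or the size of the gains. If the lines share one $R/X$ ratio, the whole class is stable exactly when its two-bus systems are. If they do not, and the active and reactive power filters differ, the two-bus test can overestimate the admissible frequency droop by an arbitrarily large factor.

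## I. Introduction

Droop control lets grid-forming inverters share load without communication, and it is a standard design for microgrids with no synchronous machines [3]. The range of stable droop gains can be narrow, however, and it depends on the electromagnetic dynamics of the lines [4]. This creates a need for stability tests whose size does not grow with the network.

Gorbunov, Vorobev and Peng [1] obtained such a test. Their main theorem attaches a fifth-order polynomial, that of a two-bus system, to each eigenvalue of a weighted Laplacian matrix. It assumes that all lines have one $R/X$ ratio, and that all inverters have one droop ratio and one filter constant. In [2], the smallest two-bus threshold over a practical range of the two ratios was proposed as a threshold for non-uniform grids. The evidence given there consists of random sampling and a first-order stationarity theorem.

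Other work handles heterogeneity through sufficient conditions. Examples are the decentralized rules of [4], the certificates for uniform $R/X$ in [5] and [6], and the numerical multiplier search of [7]. These results certify stability, but they do not determine which eigenvalues heterogeneous microgrids can have.

That question is answered here for the oscillatory modes. One direction compresses the problem to the plane spanned by the two current vectors of a mode. This idea is borrowed from the theory of numerical ranges and of pairs of projections [8], [9]. The other direction builds a physical feeder that reproduces the compressed problem.

The contributions, all for the linearized model of [1], are as follows:

1. For the class of microgrids defined by parameter intervals and two spectral bounds, the set of non-real eigenvalues is determined exactly, up to closure (Theorem IV.3).
2. For uniform $R/X$, two-bus systems are proved to be the worst case for stability, with arbitrary droop ratios and inverter-dependent filters of any speed (Theorem V.1).
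3. For non-uniform $R/X$, a closed-form sufficient condition is given (Theorem V.2). The two-bus test is shown to fail for some unequal active and reactive power filters (Theorem VI.1).

## II. Problem Statement

Time is measured in units of $1/\omega_0$, so a filter with time constant $\tau$ has the dimensionless constant $T=\omega_0\tau$. Let $T_P$ and $T_Q$ belong to the active and reactive power filters, and put
$$g_P=1+T_Ps,\qquad g_Q=1+T_Qs,\qquad h=s+\rho .$$
Connect an inverter with droop gains $m,n$ to an infinite bus by a line with reactance $X$ and $R/X=\rho$. With $\mu=m/X$ and $\nu=n/X$, the characteristic polynomial is
$$\varphi(s)=s\,g_Pg_Q\,h^2+(sg_P+\mu)(g_Q+\nu). \tag{1}$$
For $T_P=T_Q$ and $\nu=\mu/k$, this is the cluster polynomial of [1] in normalized time.

A small example shows why heterogeneity needs care. Take $\rho=1.4$ and $\nu=1$. Solving $\varphi(i\omega)=0$ gives the following critical gains.

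| $(T_P,T_Q)$ | $(5,5)$ | $(20,20)$ | $(20,5)$ |
|---|---|---|---|
| critical $\mu$ | $1.72$ | $1.39$ | $1.22$ |

The last column describes two connected inverters. One has $T=20$ and almost all of the frequency droop, and the other has $T=5$ and all of the voltage droop. At $\mu=1.3$ the pair is unstable, although it would be stable if both inverters used either one of the two filters.

In a larger grid, the matrices of line ratios, frequency gains and voltage gains need not commute, so no common modal basis exists. We therefore look for a family of small systems that accounts for all grids at once.

## III. Modeling Approach

### A. Line dynamics with non-uniform $R/X$

As in [1], the model is linearized at equal angles and unit voltages, and loads are omitted. The network is connected and has at least two inverters. All other buses have zero injection. Line $e$ has reactance $X_e>0$ and ratio $\rho_e=R_e/X_e>0$.

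Split the line-by-bus incidence matrix as $[\nabla_1\ \nabla_0]$, with the inverter buses first, and let $D=\operatorname{diag}(X_e^{-1/2})$. Following [10], we restrict the currents to those satisfying Kirchhoff's law at the zero-injection buses. Let the columns of $U$ be an orthonormal basis of $\ker(\nabla_0^TD)$. Write the $d$- and $q$-axis line currents as $DUx$ and $DUy$, and set
$$E=\nabla_1^TDU,\qquad \mathcal R=U^T\operatorname{diag}(\rho_e)\,U .$$
The spectrum of $\mathcal R$ lies between $\min\rho_e$ and $\max\rho_e$. The matrix $\mathcal B=EE^T$ is the Kron reduction of the Laplacian with weights $1/X_e$. Its kernel is spanned by the all-ones vector $\mathbf 1$.

### B. The state-space model and the class of microgrids

Inverter $i$ has gains $m_i>0$, $n_i\ge0$ and filter constants $T_{P,i},T_{Q,i}>0$. Collect these in diagonal matrices $M,N,\mathbf T_P,\mathbf T_Q$. The model is
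$$
\begin{aligned}
&\dot\theta=\Omega,\qquad \mathbf T_P\dot\Omega=-\Omega-MEx,\qquad \mathbf T_Q\dot V=-V+NEy,\\
&\dot x=-\mathcal Rx+y+E^TV,\qquad \dot y=-\mathcal Ry-x+E^T\theta .
\end{aligned}\tag{2}
$$
A uniform shift of the angles always gives the eigenvalue zero. A microgrid is *stable* if this eigenvalue is simple and all others have negative real part.

Fix $\bar\mu,\bar\nu>0$ and compact intervals $[\rho_-,\rho_+]$, $[T_P^-,T_P^+]$, $[T_Q^-,T_Q^+]$ of positive numbers. The class $\mathcal C$ consists of all microgrids (2), of any size and topology, whose ratios and filter constants lie in these intervals and which satisfy
$$\lambda_{\max}(M\mathcal B)\le\bar\mu,\qquad \lambda_{\max}(N\mathcal B)\le\bar\nu. \tag{3}$$
The first matrix is the weighted Laplacian of [1]. If $n_i\le m_i/k$ for all $i$, the first bound implies the second with $\bar\nu=\bar\mu/k$.

## IV. Eigenmode Localization Theory

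For $j=1,2$, let $h_j=s+\rho_j$ and $d_j=h_j^2+1$. For $p,q\in[0,1]$, write $p'=1-p$ and $q'=1-q$. The polynomial of a *two-line cluster* is
$$
\begin{aligned}
\chi(s)={}&s\,g_Pg_Q\,d_1d_2+\mu g_Q(p\,d_2+p'd_1)+\nu s g_P(q\,d_2+q'd_1)\\
&+\mu\nu\left(1+pq\,h_2^2+p'q'h_1^2+2\sqrt{pp'qq'}\,h_1h_2\cos\vartheta\right).
\end{aligned}\tag{4}
$$
Let $\Sigma$ be the set of its non-real roots as the parameters range over
$$\mu\in[0,\bar\mu],\quad \nu\in[0,\bar\nu],\quad \rho_1,\rho_2\in[\rho_-,\rho_+],\quad p,q\in[0,1],\quad \vartheta\in[0,\pi],$$
with $T_P,T_Q$ in their intervals. Direct expansion gives the equivalent form
$$\frac{\chi}{d_1d_2}=(sg_P+\mu B_p)(g_Q+\nu B_q)+\mu\nu\,(t_1^2+t_2^2+2t_1t_2\cos\vartheta),\tag{5}$$
where
$$B_p=\frac p{d_1}+\frac{p'}{d_2},\quad B_q=\frac q{d_1}+\frac{q'}{d_2},\quad t_1=\sqrt{pq}\,\frac{h_1}{d_1},\quad t_2=\sqrt{p'q'}\,\frac{h_2}{d_2}.$$

The link between (2) and (4) is the following notion. A non-real $s$ is *admissible* if there exist

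- a Hermitian matrix $\mathcal R$, of any size, with spectrum in $[\rho_-,\rho_+]$,
- complex vectors $(x,y)\ne0$,
- numbers $A,C\ge0$, and $T_P,T_Q$ in their intervals,

such that the vectors
$$z=(\mathcal R+s)y+x,\qquad v=(\mathcal R+s)x-y \tag{6}$$
satisfy
$$z^*x=-sg_PA,\qquad v^*y=g_QC,\qquad \|z\|^2\le\bar\mu A,\qquad \|v\|^2\le\bar\nu C. \tag{7}$$

**Lemma IV.1.** *Every non-real eigenvalue of a microgrid in $\mathcal C$ is admissible. Its real eigenvalues are negative, except for a simple eigenvalue at zero.*

*Proof.* Take an eigenvector for an eigenvalue $s$ that is non-real or nonnegative. Then (6) holds with $z=E^T\theta$ and $v=E^TV$, and
$$s(1+T_{P,i}s)\theta_i=-m_i(Ex)_i,\qquad (1+T_{Q,i}s)V_i=n_i(Ey)_i .\tag{8}$$
In particular, $V_i=0$ when $n_i=0$. Put
$$A=\sum_i\frac{|\theta_i|^2}{m_i},\qquad C=\sum_{n_i>0}\frac{|V_i|^2}{n_i}.$$
Let $T_P$ and $T_Q$ be the averages of the $T_{P,i}$ and $T_{Q,i}$, weighted by the terms of these sums. If a sum vanishes, choose the corresponding constant arbitrarily in its interval. The equalities in (7) now follow from (8), and the inequalities from (3). For $s\neq0$, (8) also shows that $(x,y)\ne0$. This proves the first claim.

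For real $s\ge0$, choose a real eigenvector. Since $x^T(\mathcal R+s)y=y^T(\mathcal R+s)x$, equations (6) and (7) give
$$\|x\|^2+\|y\|^2+sg_PA+g_QC=0 .$$
Hence $x=y=0$. This forces $s=0$, $\Omega=V=0$ and $\theta\in\operatorname{span}\mathbf 1$. A Jordan chain at zero would require $\mathbf 1=-MEx$ for some $x$. That is impossible, because $\mathbf 1^TE=0$ and $\mathbf 1^TM^{-1}\mathbf 1>0$. ∎

**Lemma IV.2.** *A non-real $s$ is admissible if and only if $s\in\Sigma$.*

*Proof.* Let $s$ be admissible. Choose a two-dimensional subspace containing $x$ and $y$. If $\mathcal R$ is scalar, first append a coordinate on which it acts as $\rho_-$. Replace $\mathcal R$ by its compression to this subspace, and $z,v$ by their orthogonal projections. The spectral bounds, (6) and (7) are preserved. We may thus assume that $\mathcal R=\operatorname{diag}(\rho_1,\rho_2)$.

If $A>0$, then $z\ne0$, and we put $\mu=\|z\|^2/A$ and $a=z/\|z\|$. If $A=0$, then $z=0$, and we put $\mu=0$ and take any unit vector $a$. Define $\nu$ and $b$ from $v$ and $C$ in the same way. By (7), $\mu\le\bar\mu$, $\nu\le\bar\nu$, and
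$$z=-\frac{\mu}{sg_P}\,aa^*x,\qquad v=\frac{\nu}{g_Q}\,bb^*y .\tag{9}$$
Therefore $(x,y)$ lies in the kernel of
$$\begin{bmatrix}\mathcal R+s&-I-\frac{\nu}{g_Q}bb^*\\[2pt] I+\frac{\mu}{sg_P}aa^*&\mathcal R+s\end{bmatrix}.\tag{10}$$

For $\mu=\nu=0$, this matrix has determinant $d_1d_2$ and inverse $\left[\begin{smallmatrix}G&B\\-B&G\end{smallmatrix}\right]$, where $B=\operatorname{diag}(1/d_j)$ and $G=\operatorname{diag}(h_j/d_j)$. By the matrix determinant lemma, the determinant of (10), as a rational function of $s$, equals
$$\frac{d_1d_2}{sg_Pg_Q}\Big[(sg_P+\mu\,a^*Ba)(g_Q+\nu\,b^*Bb)+\mu\nu\,(a^*Gb)(b^*Ga)\Big].$$
Set $p=|a_1|^2$ and $q=|b_1|^2$. Choose $\vartheta$ so that $\operatorname{Re}(\bar a_1b_1a_2\bar b_2)=\sqrt{pp'qq'}\cos\vartheta$. By (5), the determinant is $\chi/(sg_Pg_Q)$. This identity extends by continuity to the zeros of $d_1d_2$, so $\chi(s)=0$.

Conversely, let $\chi(s)=0$. Take $\mathcal R=\operatorname{diag}(\rho_1,\rho_2)$, $a=(\sqrt p,\sqrt{p'})^T$ and $b=(\sqrt q,\sqrt{q'}e^{i\vartheta})^T$. Then (10) has a nonzero kernel vector $(x,y)$, for which (9) holds. Conditions (7) follow with $A=\mu|a^*x|^2/|sg_P|^2$ and $C=\nu|b^*y|^2/|g_Q|^2$. ∎

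The lemmas bound the spectrum from outside. The main theorem adds that networks of ordinary $RL$ lines fill the bound.

**Theorem IV.3.** *Every non-real eigenvalue of every microgrid in $\mathcal C$ lies in $\Sigma$. Conversely, every point of $\Sigma$ is a limit of eigenvalues of microgrids in $\mathcal C$ whose graph is a path with two alternating $R/X$ ratios. Thus $\Sigma$ is the closure, in $\mathbb C\setminus\mathbb R$, of the set of non-real eigenvalues of the class.*

*Proof.* The first claim follows from the two lemmas. The set $\Sigma$ is closed in $\mathbb C\setminus\mathbb R$, because the parameter set is compact and the leading coefficient $T_PT_Q$ of $\chi$ never vanishes.

For the converse, first take parameters with $\mu,\nu>0$ and $0<p,q<1$. Form a path of inverters $0,1,\dots,2L+2$, all with filter constants $T_P,T_Q$. Line $j$ joins buses $j$ and $j+1$. It has ratio $\rho_1$ for odd $j$ and $\rho_2$ for even $j$.

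Write $c_j=1/X_j$. Starting from $c_0=1$, choose the reactances successively, and assign the gains, by
$$
\begin{aligned}
\frac{c_j}{c_{j-1}+c_j}&=p, & m_j&=\frac{\mu}{c_{j-1}+c_j} &&(j=1,3,\dots,2L+1),\\
\frac{c_{j-1}}{c_{j-1}+c_j}&=q, & n_j&=\frac{\nu}{c_{j-1}+c_j} &&(j=2,4,\dots,2L).
\end{aligned}
$$
For the moment, set all other gains to zero. No two buses with frequency droop are adjacent, so $M^{1/2}\mathcal BM^{1/2}$ is diagonal with entries $0$ and $\mu$. Hence $\lambda_{\max}(M\mathcal B)=\mu$. In the same way, $\lambda_{\max}(N\mathcal B)=\nu$.

Let $\mathbf B$ and $\mathbf G$ be the Laplacians of the path with weights $c_j/d$ and $c_jh/d$, where $h$ and $d=h^2+1$ are evaluated at the ratio of line $j$. Eliminating the currents shows that the characteristic polynomial of (2) is a constant multiple of
$$(d_1d_2)^{L+1}\det\begin{bmatrix}sg_PI+M\mathbf B&M\mathbf G\\-N\mathbf G&g_QI+N\mathbf B\end{bmatrix}.$$
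Each row with zero gain contributes a factor $sg_P$ or $g_Q$. After a diagonal similarity, the remaining matrix is
$$\begin{bmatrix}(sg_P+\mu B_p)I_{L+1}&\sqrt{\mu\nu}\,\Gamma^T\\-\sqrt{\mu\nu}\,\Gamma&(g_Q+\nu B_q)I_L\end{bmatrix},$$
where $\Gamma$ is the $L\times(L+1)$ bidiagonal matrix with diagonals $-t_1$ and $-t_2$.

The matrix $\Gamma\Gamma^T$ is tridiagonal Toeplitz. Its eigenvalues are $t_1^2+t_2^2+2t_1t_2\cos\vartheta_l$, where $\vartheta_l=\pi l/(L+1)$ and $l=1,\dots,L$. By (5), the characteristic polynomial is therefore, up to a constant and the factors already removed,
$$d_1d_2\,(sg_P+\mu B_p)\prod_{l=1}^{L}\chi(s)\big|_{\vartheta=\vartheta_l}.$$
The factor in front of the product is a polynomial. So every root of $\chi$ with $\vartheta=\vartheta_l$ is an eigenvalue of the feeder.

To make all frequency gains positive, replace $M$ by
$$(1-\varepsilon)M+\frac{\varepsilon\bar\mu}{\lambda_{\max}(\mathcal B)}I .$$
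The new feeder belongs to $\mathcal C$, and its eigenvalues converge to the previous ones as $\varepsilon\to0$. Finally, as $L$ varies, the parameters used here are dense in the full parameter set. Continuity of the roots of $\chi$ completes the proof. ∎

Consequently, a closed region contains all oscillatory modes of all microgrids in $\mathcal C$ if and only if it contains $\Sigma$. Taking sectors shows that the worst damping ratio of the class is that of the family (4). If $\Sigma$ lies in the open left half-plane, every microgrid in $\mathcal C$ is stable. If $\Sigma$ meets the open right half-plane, some radial feeder in $\mathcal C$ is unstable.

*Remark.* For $p=q=1$, we have $\chi=d_2\varphi$, so the clusters of [1] belong to the family. For $\rho_1=\rho_2$,
$$\chi=(h^2+1)\varphi-t\,\mu\nu h^2,\qquad t=1-|a^*b|^2\in[0,1].$$
With uniform $R/X$, the three parameters $p,q,\vartheta$ thus collapse to one.

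### A. Procedure for testing a point

Deciding whether a given non-real $s$ lies in $\Sigma$ does not require a search over (4). Let $H$ be the Gram matrix of $x,y,\mathcal Rx,\mathcal Ry$, and put $A'=T_PA$ and $C'=T_QC$. Let $c_z=(1,s,0,1)^T$ and $c_v=(s,-1,1,0)^T$, and let $e_1,e_2$ be the first two coordinate vectors. After scaling, admissibility gives
$$
\begin{aligned}
&H=\begin{bmatrix}H_0&H_1\\H_1&H_2\end{bmatrix}\succeq0,\qquad \rho_-H_0\preceq H_1\preceq\rho_+H_0,\qquad \operatorname{tr}H_0=1,\\
&c_z^*He_1=-sA-s^2A',\qquad c_z^*Hc_z\le\bar\mu A,\qquad T_P^-A\le A'\le T_P^+A,\\
&c_v^*He_2=C+sC',\qquad c_v^*Hc_v\le\bar\nu C,\qquad T_Q^-C\le C'\le T_Q^+C,
\end{aligned}\tag{11}
$$
where the blocks $H_j$ are Hermitian and $2\times2$.

Conversely, factor a solution of (11) as the Gram matrix of vectors $x,y,x',y'$. Because of its bounds, $H_1$ defines a Hermitian operator $\mathcal R$ on $\operatorname{span}(x,y)$ with spectrum in $[\rho_-,\rho_+]$. The vectors $\mathcal Rx$ and $\mathcal Ry$ are the projections of $x'$ and $y'$ onto this span, so (7) holds. Hence $s\in\Sigma$ exactly when the convex problem (11) is feasible. Its size is independent of the network.

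## V. Stability Margins

### A. Uniform $R/X$ ratio

When all lines are of one type, the extra parameter $t$ does not affect whether the class is stable.

**Theorem V.1.** *Let $\rho_-=\rho_+=\rho$. All microgrids in $\mathcal C$ are stable if and only if (1) is Hurwitz for all $\mu\in(0,\bar\mu]$, $\nu\in[0,\bar\nu]$, and $T_P,T_Q$ in their intervals.*

*More precisely, suppose that a microgrid in $\mathcal C$ has an eigenvalue $\gamma+i\omega$ with $\gamma\ge0$ and $\omega>0$. Then one of these polynomials has a root $\gamma+i\omega_1$ with $0<\omega_1\le\omega$.*

*Proof.* Take the data of Lemma IV.1. We first check that $A>0$. Otherwise $\theta=0$, so $Ex=0$ by (8) and $x=-hy$ by (6). Then $Ey=0$ and $V=0$, which gives $(h^2+1)y=0$. Since $\operatorname{Re}h>0$, this contradicts $(x,y)\neq0$.

*Step 1: real form of (7).* Write
$$r=\rho+\gamma,\quad w=\omega^2,\quad \alpha=\|x\|^2,\quad \beta=\|y\|^2,\quad x^*y=e+i\omega\delta,$$
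with $e,\delta$ real. Put $A'=T_PA$, $A_0=\gamma(1+T_P\gamma)A$ and $C_0=(1+T_Q\gamma)C$. These three numbers are nonnegative. The imaginary parts of the equalities in (7) are
$$r\delta+e=(1+2T_P\gamma)A,\qquad r\delta-e=T_QC. \tag{12}$$
Thus $\delta>0$ and $e\le r\delta$. The real parts are
$$\alpha=w(A'+\delta)-re-A_0,\qquad \beta=w\delta+re-C_0. \tag{13}$$
By (6), the quantities $Z=\|z\|^2$ and $W=\|v\|^2$ are
$$Z=(r^2+w)\beta-\alpha+2(wA'-A_0),\qquad W=(r^2+w)\alpha-\beta-2C_0. \tag{14}$$

*Step 2: lowering the frequency.* Equations (12) do not involve $w$. Regard (13) and (14) as defining functions of $w$, with all other quantities frozen. Put
$$\Delta(w)=\alpha\beta-e^2-w\delta^2 .$$
The Cauchy–Schwarz inequality gives $\Delta(\omega^2)\ge0$.

The function $\Delta$ has a zero in $(0,\omega^2]$. If it did not, $\alpha$ and $\beta$ would stay positive on this interval. Since $\alpha(0)+\beta(0)=-A_0-C_0$, we would obtain $\beta(0)=C_0=0$. Then $e=C=0$, and (12) would contradict $\delta>0$.

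Let $w_1$ be the largest zero. On $[w_1,\omega^2]$, we have $\alpha,\beta>0$ and $\alpha\beta\ge w\delta^2$.

*Step 3: $Z$ and $W$ increase on this interval.* Their derivatives are
$$\frac{dZ}{dw}=\beta+r^2\delta+A'+(w-1)\delta,\qquad \frac{dW}{dw}=\alpha+(r^2+w)(A'+\delta)-\delta .$$
From $2\sqrt w\,\delta\le\alpha+\beta\le w(A'+2\delta)$ and the arithmetic–geometric mean inequality,
$$A'+(w-1)\delta\ge\left(\frac2{\sqrt w}+w-3\right)\delta\ge0 .$$
Hence $dZ/dw>0$.

If $e\le0$, then $\beta\le w\delta$, so $\alpha\ge\delta$ and $dW/dw>0$. If $e>0$, then $\alpha\le w(A'+\delta)$ and $\beta\le(w+r^2)\delta$. Combined with $\alpha\beta\ge w\delta^2$, these give $(r^2+w)(A'+\delta)\ge\delta$. Again $dW/dw>0$.

*Step 4: the two-bus mode.* Put $\omega_1=\sqrt{w_1}$ and $s_1=\gamma+i\omega_1$. Since $\Delta(w_1)=0$, there are complex scalars $x_1,y_1$ with
$$|x_1|^2=\alpha(w_1),\qquad |y_1|^2=\beta(w_1),\qquad \bar x_1y_1=e+i\omega_1\delta .$$
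Define $z_1,v_1$ by (6) at $s_1$. Equations (12)–(14) give the equalities in (7) at $s_1$. By Step 3,
$$|z_1|^2=Z(w_1)\le\bar\mu A,\qquad |v_1|^2=W(w_1)\le\bar\nu C .$$
So (9) holds in dimension one, with $\mu=|z_1|^2/A\in(0,\bar\mu]$ and $\nu\in[0,\bar\nu]$. Substituting it in (6) gives $\varphi(s_1)=0$.

Together with Lemma IV.1, this proves sufficiency. For necessity, join two identical inverters by one line, with $m=\mu X/2$ and $n=\nu X/2$. This microgrid belongs to $\mathcal C$, and its characteristic polynomial is proportional to $sg_Pg_Q\,\varphi$. ∎

### B. A closed-form margin for non-uniform $R/X$

**Theorem V.2.** *All microgrids in $\mathcal C$ are stable if*
$$\bar\mu+T_Q^+\,\bar\nu<2\rho_- . \tag{15}$$
*The constant $2\rho_-$ is sharp in the following sense. Suppose that $\bar\mu>2\rho_-$, and that $1\le\rho_-(\rho_-+1/T_P)\le1+\bar\nu$ for some allowed $T_P$. Then $\mathcal C$ contains an unstable microgrid whenever $T_Q^-$ is small enough.*

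*Proof.* Let $s=\gamma+i\omega$ be admissible with $\gamma\ge0$. Since $|g_Q|\ge1$, (7) gives $C\le\|y\|\sqrt{\bar\nu C}$, so $C\le\bar\nu\|y\|^2$. In particular $y\ne0$, since otherwise $v=0$ and then $x=0$.

Adding the imaginary parts of the equalities in (7) gives
$$2\operatorname{Re}x^*y=(1+2T_P\gamma)A-T_QC .$$
Therefore
$$2\rho_-\|y\|^2+A-T_QC\le2\operatorname{Re}y^*z\le2\|y\|\sqrt{\bar\mu A}\le\bar\mu\|y\|^2+A .$$
This contradicts (15), so Lemma IV.1 gives stability.

For sharpness, put $T_Q=0$, $\rho=\rho_-$ and $1+\nu=\rho(\rho+1/T_P)$ in (1). The result is the quartic
$$sg_P(h^2+1+\nu)+\mu(1+\nu).$$
At $s=i\sqrt{\rho/T_P}$, we have $sg_P=-\bar h$ and $1+\nu=|h|^2$. The quartic therefore vanishes there when $\mu=2\rho$. Its third Hurwitz determinant is zero at this value and decreases strictly with $\mu$. For $\mu=\bar\mu$, it thus has a root with positive real part. That root persists for small $T_Q>0$, and the two-inverter microgrid used above realizes it. ∎

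## VI. Failure of the Two-Bus Test

The next theorem shows that the family (4) cannot in general be replaced by (1), even when only stability is of interest.

**Theorem VI.1.** *For every $J>65$, there is a class $\mathcal C$ with $\rho_+=J\rho_-$, a single value of $T_P$ and a different single value of $T_Q$, such that:*

1. *polynomial (1) is Hurwitz for all $\rho\in[\rho_-,\rho_+]$, $\mu\in(0,\bar\mu]$ and $\nu\in[0,\bar\nu]$;*
2. *$\mathcal C$ contains an unstable radial feeder with $\lambda_{\max}(M\mathcal B)\le65\bar\mu/J$.*

*Proof.* *Step 1: constants.* Put $K=J^2/2-2$, $\eta=1/(2J)$ and $\sigma_0=1-\eta$. Let
$$R_0=\tfrac12\operatorname{diag}(1,J),\quad x=(K+1,1)^T,\quad u=(K-1,-1)^T,\quad f=2x-u=(K+3,3)^T .$$
Then $x^T(x-u)=J^2$ and $\|x-u\|^2=8$. Define $\nu_0=\|f\|^2/u^Tf$, and define $\kappa_0>0$ by
$$\kappa_0\,u^Tf=2x^TR_0u-\sigma_0J^2=K^2-2K-5-J/2. \tag{16}$$
Since $\det[u\ f]=4K$,
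$$\frac{(u^Tf)^2}{\|f\|^2}=\|u\|^2-\frac{16K^2}{\|f\|^2}>K^2-2K-14>\kappa_0\,u^Tf .$$
Hence
$$\kappa_0\nu_0<1. \tag{17}$$

*Step 2: an unstable two-line cluster.* For small $\varepsilon>0$, take
$$\mathcal R=\varepsilon R_0,\qquad s=\varepsilon^2+i\sqrt2,\qquad y=(i+\varepsilon\zeta)\,u/\sqrt2 ,$$
where the real number $\zeta$ solves $x^TR_0u+\sqrt2\,\zeta\,x^Tu=\sigma_0J^2$. Define $z,v$ by (6). As $\varepsilon\to0$, we have $z\to x-u$ and $v\to if/\sqrt2$. Using (16),
$$x^*z=J^2\Big(1+\frac{i\varepsilon\sigma_0}{\sqrt2}\Big)+O(\varepsilon^2),\qquad y^*v=\frac{u^Tf}2\big(1-i\sqrt2\,\varepsilon\kappa_0\big)+O(\varepsilon^2).$$
The equalities in (7) are linear equations for $A$, $T_PA$, $C$ and $T_QC$. Their solution satisfies
$$\frac A\varepsilon\to\frac{\sigma_0J^2}2,\qquad T_PA\to\frac{J^2}2,\qquad C\to\frac{u^Tf}2,\qquad \frac{T_QC}\varepsilon\to\frac{\kappa_0u^Tf}2 .$$
Thus, for small $\varepsilon$, all four are positive. We can write $T_P=1/(\varepsilon\sigma)$ and $T_Q=\varepsilon\kappa$, with $\sigma\to\sigma_0$ and $\kappa\to\kappa_0$.

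Define $\mathcal C$ by these two filter constants and by
$$\rho_-=\frac\varepsilon2,\qquad \rho_+=\frac{\varepsilon J}2,\qquad \bar\mu=\frac{T_P}{4J},\qquad \bar\nu=\frac{\|v\|^2}C .$$
Then $\bar\nu\to\nu_0$ and $\|z\|^2/(\bar\mu A)\to64/J$. For small $\varepsilon$, the point $s$ is therefore admissible even with $\bar\mu$ reduced to $65\bar\mu/J$. Since $\operatorname{Re}s>0$, Lemma IV.2 and Theorem IV.3 give statement 2.

*Step 3: all two-bus systems are stable.* Suppose that, along a sequence $\varepsilon\to0$, some polynomial in statement 1 has a root $i\omega$. Since $\varphi(0)>0$, we have $w=\omega^2>0$. Put
$$\rho=\varepsilon r,\qquad \hat m=\frac{\mu/T_P}{w+\varepsilon^2\sigma^2},\qquad \hat n=\frac{\nu}{1+\varepsilon^2\kappa^2w}.$$
Then $1\le2r\le J$, $\hat mw\le1/(4J)$ and $0\le\hat n\le\bar\nu$. The real and imaginary parts of $\varphi/(sg_Pg_Q)=0$ read
$$w=(1+\hat n)(1-\hat m)+\varepsilon^2(r^2-\kappa\sigma\hat n\hat m),\tag{18}$$
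$$2r=\kappa\hat n(1-\hat m)+(1+\hat n)\,\sigma\hat m/w .\tag{19}$$
By (18), $\hat m\le1+o(1)$ and $w$ is bounded. Pass to a convergent subsequence. The limit of $\hat m$ is not $1$, because then $w\to0$ and the right side of (19) would diverge. The limits therefore satisfy
$$2r=\kappa_0\hat n(1-\hat m)+\frac{(1-\eta)\hat m}{1-\hat m},\qquad \hat m(1-\hat m)\le\frac1{4J}<\eta(1-\eta).$$
So either $\hat m<\eta$ or $\hat m>1-\eta$. In the first case, (17) gives $2r<(1-\hat m)+\hat m=1$. In the second, $2r>(1-\eta)^2/\eta>J$. Both contradict $1\le2r\le J$.

For small $\varepsilon$, no polynomial in statement 1 has a root on the imaginary axis. These polynomials form a connected family of constant degree. By Theorem V.2, applied to the two-inverter microgrid, they are Hurwitz for small $\mu$ and $\nu$. Hence all of them are Hurwitz. ∎

This example is deliberately extreme. Its lines are lightly damped, its two filters are very different, and $\bar\nu$ is finely tuned. It rules out a general two-bus principle, but it does not suggest a large error at ordinary settings.

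## VII. Conclusion

For the linearized, unloaded model, the seventh-order family (4) gives the exact region of oscillatory modes of the class $\mathcal C$, without homogeneity or time-scale assumptions. Radial feeders with two alternating line types approach every point of this region. With uniform $R/X$, stability of the class reduces further to two-bus systems. With non-uniform $R/X$ and unequal filters, that reduction can fail.

Exactness here refers to the class defined by (3). For an individual microgrid, or for a subclass with prescribed droop ratios, the stability conditions are sufficient only. The paper does not decide whether the two-bus test is always exact for non-uniform $R/X$ when every filter has the same time constant.
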